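# A Short Analysis of Random Multiple Switching on Completely Unimodal Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund, Sandberg and Vorobyov showed that the Random Multiple Switches Algorithm maximizes an injective completely unimodal function on the $n$-cube in fewer than $2^{0.775n}\approx 1.71^n$ expected iterations, for large $n$. We give a short, self-contained proof of the stronger bound $e\cdot(3/2)^n$, valid for every $n$ and every initial vertex. The proof consists of a count of the faces of the cube and one induction. It has no split into vertices with few and with many improving directions, no estimates of binomial sums, and no parameter to optimize.

For the same functions, the argument also lowers the bound for the algorithm with initial random sampling from $O(2^{0.46n})$ to $O(2^{0.441n})$.

## 1 Introduction

In this paper we revisit the *Random Multiple Switches Algorithm* (RMSA) for maximizing *completely unimodal pseudo-Boolean functions* (CUPBFs), which we always take to be injective. At each iteration the RMSA finds the coordinates whose individual flips would improve the function, and flips a uniformly random non-empty subset of them. It was proposed for CUPBFs by Björklund, Petersson & Vorobyov (2001). The main result of Björklund, Sandberg & Vorobyov (2002, Thm. 3.2) is that it makes fewer than $2^{0.775n}\approx1.71^n$ iterations in expectation, for sufficiently large $n$. Their Theorem 5.1 reduces the expected running time to $O(2^{0.46n})$ by starting from the best vertex of a random sample.

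We prove the bounds $e\cdot(3/2)^n=O(2^{0.585n})$ and $O(2^{0.441n})$, respectively, under the same hypotheses.

### 1.1 Earlier Analyses

The closest earlier work, and the simplest earlier argument we know, is that of Mansour & Singh (1999, Thm. 11). They studied the same switching rule, with the empty subset allowed, for two-action Markov decision processes, and obtained $O(2^{0.78n})$ iterations with high probability.

The two earlier proofs share a plan. They first show, or cite, that no set of improving directions occurs twice, and then fix a threshold $pn$. Iterations with at most $pn$ improving directions are counted by a binomial sum, estimated through the entropy function or Stirling's formula. Each remaining iteration leaves many vertices behind on average, which gives a second count. Finally $p$ is chosen numerically to balance the two. They meet at $p\approx0.227$, so this plan yields about $2^{0.773n}$.

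We know of no earlier improvement on that exponent for this rule, although other rules have better bounds. Taraviya & Kalyanakrishnan (2020) obtain $1.6001^n$ for a randomized batch-switching rule on two-action decision processes. On completely unimodal cubes, the algorithm of Hansen & Zwick (2026) makes $e^{\sqrt{(2+o(1))n}}$ expected queries.

### 1.2 The Present Approach

We keep the observation, used in both earlier proofs and by Gärtner & Kaibel (2007) for single switches, that a random jump leaves behind every candidate worse than the chosen one. The change is that we *weigh* these vertices instead of counting them. A vertex with $d$ improving directions gets weight $2^{-d}$. The whole cube then weighs $(3/2)^n$, and an induction shows that the expected number of iterations is at most $e$ times the weight of the vertices better than the initial one. This single statement replaces the threshold, both counts, and the balancing.

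Two ingredients are borrowed. Counting faces by their extreme vertices is the standard $h$-vector argument (Williamson Hoke 1988, Kalai 1988). The two elementary estimates in our induction are familiar from proofs of Carleman's inequality (see Hardy, Littlewood & Pólya 1934). Everything we use is proved below.

## 2 Preliminaries

### 2.1 Completely Unimodal Pseudo-Boolean Functions

A *face* of the cube $\{0,1\}^n$ is obtained by fixing some coordinates and leaving the others *free*. Its *dimension* is the number of free coordinates. Single vertices and the whole cube count as faces. For a vertex $v$ and a set $A$ of coordinates, $v\oplus A$ denotes $v$ with the coordinates in $A$ flipped.

**Complete unimodality.** An injective function $f:\{0,1\}^n\to\mathbb R$ is a CUPBF if every face has exactly one *local minimum*, that is, one vertex whose neighbors in that face all have larger values. This vertex is then the minimum of the face. Of the equivalent definitions listed by Björklund et al. (2002), we need only this one. We call $u$ *better* than $v$ if $f(u)>f(v)$.

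**Improving directions.** Put
$$S(v)=\{i: f(v\oplus\{i\})>f(v)\},\qquad d(v)=|S(v)|.$$
Thus $v$ is the local minimum of a face through $v$ exactly when all free coordinates of that face lie in $S(v)$.

### 2.2 Random Multiple Switches Algorithm (RMSA)

RMSA($f$, $v$)
(1) **while** $S(v)\neq\emptyset$
(2) &emsp; draw $A$ uniformly from the non-empty subsets of $S(v)$
(3) &emsp; $v\leftarrow v\oplus A$
(4) **return** $v$

The $2^{d(v)}-1$ possible next iterates are the *successors* of $v$. They lie on the face through $v$ with free set $S(v)$, whose minimum is $v$. Hence *every successor of $v$ is better than $v$*, and the algorithm terminates. Let $T(v)$ be its expected number of iterations when started at $v$.

### 2.3 A Counting Lemma

**Lemma 2.1** *For every CUPBF on $\{0,1\}^n$ and every real $x$,*
$$\sum_{v}x^{d(v)}=(1+x)^n .$$

*Proof.* Sum $t^{\dim F}$ over all faces $F$. Each coordinate is $0$, $1$, or free, so the sum is $(2+t)^n$. Now group the faces by their unique local minima. The faces assigned to $v$ correspond to the subsets of $S(v)$, so they contribute $(1+t)^{d(v)}$. Take $t=x-1$. □

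Comparing constant terms shows that exactly one vertex has $d(v)=0$. The RMSA therefore returns the global maximum.

## 3 The Bound for Random Multiple Switches

Define the *weight* of a vertex, and the total weight above it, by
$$w(v)=2^{-d(v)},\qquad W(v)=\sum_{u:\,f(u)>f(v)}w(u).$$

The idea behind this choice is as follows. A jump from $v$ leaves behind about half of its $2^{d(v)}-1$ successors. If they weigh about as much as $v$, then $W$ drops by a constant. They may be lighter, but then the jump lands on a lighter vertex, and $\ln w$ drops instead. The next lemma tracks both quantities at once.

**Lemma 3.1** *For every CUPBF and every vertex $v$,*
$$T(v)\le e\,W(v)+\ln w(v).$$

*Proof.* We use induction on the vertices, from best to worst. If $d(v)=0$, then $T(v)=\ln w(v)=0$ and the claim holds. Otherwise, list the successors of $v$ from best to worst as $u_1,\dots,u_m$, and write $w_k=w(u_k)$. Note that $m+1=1/w(v)$.

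The vertices $u_j,\dots,u_m$ are better than $v$ but not better than $u_j$, so
$$W(u_j)\le W(v)-(w_j+\dots+w_m).$$
As $j$ runs from $1$ to $m$, the weight $w_k$ is subtracted $k$ times. The induction hypothesis therefore gives
$$T(v)=1+\frac1m\sum_{j=1}^m T(u_j)\;\le\;1+e\,W(v)+\frac1m\sum_{k=1}^m\bigl(\ln w_k-e\,k\,w_k\bigr).$$
The inequality $\ln y\le y-1$ at $y=e\,k\,w_k$ says that $\ln w_k-e\,k\,w_k\le-2-\ln k$. Hence
$$T(v)\;\le\; e\,W(v)-1-\frac{\ln m!}{m}\;\le\; e\,W(v)-\ln(m+1),$$
where the last step holds because $(m+1)^m/m!=\prod_{k=1}^m(1+1/k)^k\le e^m$. As $-\ln(m+1)=\ln w(v)$, the claim follows. □

**Theorem 3.2** *On any $n$-dimensional CUPBF, and from any initial vertex, the RMSA makes at most $e\cdot(3/2)^n$ iterations in expectation. For $n\ge8$ this is less than $1.71^n$, and hence less than $2^{0.775n}$.*

*Proof.* We have $\ln w(v)\le0$, and Lemma 2.1 with $x=1/2$ gives $W(v)\le(3/2)^n$. Apply Lemma 3.1. For the second statement, $1.71/1.5=1.14$ and $1.14^8>e$. □

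This completes the proof of the main result. Since the bound holds from every vertex, the usual restart argument also gives a tail estimate of the kind proved by Mansour and Singh.

**Corollary 3.3** *Let $L=\lceil 2e(3/2)^n\rceil$. On any $n$-dimensional CUPBF, from any initial vertex, and for any integer $k\ge1$, the RMSA makes more than $kL$ iterations with probability at most $2^{-k}$. In particular, it makes more than $1.71^n$ iterations with probability $2^{-\Omega(1.14^n)}$.*

*Proof.* Cut the run into blocks of $L$ iterations. Whatever vertex a block starts from, Theorem 3.2 and Markov's inequality show that the run continues past that block with conditional probability at most $1/2$. □

**Remark.** If the empty subset is allowed in line (2), an iteration stays in place with probability at most $1/2$, and the sequence of distinct iterates has the same distribution as before. The expected number of iterations thus at most doubles.

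## 4 Combining the RMSA with Random Sampling

The algorithm RMSA-RS draws $M$ vertices independently and uniformly, and runs the RMSA from the best of them. Lemma 3.1 involves only the vertices better than the initial one, so it applies directly.

**Theorem 4.1** *With $M=\lceil(5/2)^{n/3}\rceil$, the RMSA-RS makes at most $e\cdot(5/2)^{n/3}$ iterations in expectation on any $n$-dimensional CUPBF. Its expected number of function evaluations, sampling included, is $O(2^{0.441n})=O(1.358^n)$.*

*Proof.* Let $v_0$ be the best sample, and let $G$ be the number of vertices better than $v_0$. The $r$-th best vertex of the cube is better than all samples with probability $(1-r/2^n)^M$. Therefore
$$\mathbb E\,G=\sum_{r=1}^{2^n}\Bigl(1-\frac r{2^n}\Bigr)^M\le2^n\int_0^1(1-y)^M\,dy<\frac{2^n}{M}.$$
The sum $W(v_0)$ has $G$ terms. By the Cauchy–Schwarz inequality and Lemma 2.1 with $x=1/4$, we get $W(v_0)^2\le G\cdot(5/4)^n$. Lemma 3.1 now yields
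$$\mathbb E\,T(v_0)\le e\,\mathbb E\,W(v_0)\le e\sqrt{\mathbb E\,W(v_0)^2}\le e\sqrt{\frac{(5/2)^n}{M}}\le e\cdot(5/2)^{n/3}.$$
A sample costs one evaluation of $f$, and computing $S(v)$ costs at most $n+1$. The expected total is $O(n\,(5/2)^{n/3})$, and $(5/2)^{1/3}<2^{0.441}<1.358$. □

## 5 Conclusions

1. A face count and one induction show that the RMSA makes at most $e\cdot(3/2)^n$ expected iterations on every $n$-dimensional CUPBF. This contains the $2^{0.775n}$ theorem of Björklund, Sandberg and Vorobyov.

2. With initial random sampling, the same two lemmas give $O(1.358^n)$ in place of their $O(1.376^n)$.

3. Lemma 3.1 uses no property of the cube. Its proof applies to any walk on a finite totally ordered set that moves from $v$ to a uniform choice among $m(v)$ higher elements and stops when $m(v)=0$, with $w(v)=1/(m(v)+1)$.

4. We do not claim that the base $3/2$ is optimal. The lower bound of Baligács, Disser & Mosis (2026), $n^{\Omega(\log n)}$ expected queries for randomized algorithms that see only improving directions, excludes a polynomial bound for the RMSA. Whether the RMSA is subexponential is not settled here.
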